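\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title[Limit theorems in factor analysis for diffusion processes]{A short proof of the limit theorems in factor analysis for diffusion processes from discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kusano and Uchida developed an asymptotic theory of factor analysis for discretely observed diffusion processes. It covers the realised covariance, a minimum contrast estimator and a test for the number of factors. We give an elementary proof of all their theorems, treating the ergodic and non-ergodic cases at once. One inequality replaces the realised covariance by the sample covariance of independent Gaussian vectors, and one deterministic expansion handles both the estimator and the test statistic. The only central limit theorem used is the classical one. Ergodicity, derivatives of the drifts and assumptions on moments above the second are not needed.
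\end{abstract}

\maketitle

\section{Introduction}

Let a $p$-dimensional process $X$ be generated by $k$ common factors $f$ and $p$ unique factors $e$:
\begin{align}
X_t&=\Lambda f_t+e_t, \label{model}\\
\dd f_t&=b(f_t)\,\dd t+S\,\dd w_t, \label{common}\\
\dd e_t^{(j)}&=\beta_j(e_t^{(j)})\,\dd t+\sigma_j\,\dd \tilde w_t^{(j)}\qquad (j=1,\dots,p). \label{unique}
\end{align}
Here $w$ and $\tilde w$ are independent standard Wiener processes of dimensions $r$ and $p$, the initial values are deterministic, $S\in\R^{k\times r}$, and $\Lambda=(I_k,A^\top)^\top$ with $A\in\R^{(p-k)\times k}$. The factors are not observed, and the drifts $b$ and $\beta_j$ are unknown. With $\Sigma_{ff}=SS^\top$, the parameter of interest is
\[
\theta=(\vc A,\vech\Sigma_{ff},\sigma_1^2,\dots,\sigma_p^2)\in\Theta_k\subset\R^{q_k},
\qquad q_k=(p-k)k+\frac{k(k+1)}2+p.
\]
The set $\Theta_k$ is compact and contains the true value $\theta_0$ in its interior. The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=ih_n$, and we write $T=nh_n$.

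Kusano and Uchida \cite{KU} studied this model. They proved that the realised covariance and a minimum contrast estimator of $\theta$ are consistent and asymptotically normal. They also showed that the minimised contrast gives a consistent chi-squared test for $k$. Their proof rests on nine lemmas. Conditional moments of the increments are expanded up to order four by the method of Kessler \cite{Kessler}, and a martingale central limit theorem is applied. The estimator and the test are then treated through uniform convergence of the contrast and its Hessian, two Taylor expansions, and convergence to a pseudo-true parameter under the alternative. The same authors have extended the results to structural equation models \cite{KU2,KU3} and to processes with jumps \cite{KU4}. These extensions also assume four derivatives of the drifts and, for the power of the test, a unique pseudo-true parameter.

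The proof below uses none of these steps. It is built from two classical ideas. The first is to discard the drift by freezing it at the left end of each sampling interval. This is standard in the theory of realised covariance on a fixed time interval, for which see Barndorff-Nielsen and Shephard \cite{BNS} and Jacod and Protter \cite{JP}. We express it as an inequality whose constant does not depend on $T$ (Lemma \ref{lem:drift}). Since the volatility is constant, what remains is exactly an i.i.d.\ Gaussian sample, whether $T$ is fixed or not. The limit theory of martingales and semimartingales is therefore not required.

The second idea is to regard a minimum contrast fit as an approximate orthogonal projection. It goes back at least to Chernoff \cite{Chernoff} and Birch \cite{Birch}; see Ferguson \cite{Ferguson} for a textbook account, and Browne \cite{Browne} and Shapiro \cite{Shapiro} for covariance structures. The argument closest to ours is that of Pakes and Pollard \cite{PakesPollard}, who first establish the rate $n^{-1/2}$ and then compare the estimator with the minimiser of a linearised criterion. We make this comparison for non-random matrices (Lemma \ref{lem:proj}) and absorb the error into the leading term. No preliminary rate is then needed, the dependence of the weight matrix on $\theta$ requires no separate treatment, and the minimiser and the minimum come out of the same formula. Our contribution is this reduction of the theorems of \cite{KU} to two short lemmas and a Gaussian variance formula, together with the weaker assumptions it allows.

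Section 2 fixes the notation and compares our assumptions with those of \cite{KU}. The theorems are stated in Section 3 and proved in Section 4.

\section{Notation and assumptions}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm, so that $\|xy^\top\|=|x||y|$. The $L^2(\PP)$ norm of a random vector or matrix is $\|\cdot\|_2$. All probabilities are computed under the true model. For a matrix $J$ of full column rank, $J^+=(J^\top J)^{-1}J^\top$. Put $\bar p=p(p+1)/2$, and let $D_p$ be the $p^2\times\bar p$ duplication matrix. Thus $\vc M=D_p\vech M$ and $\vech M=D_p^+\vc M$ for symmetric $M$. The upper $\alpha$ quantile of $\chi^2_d$ is denoted by $\chi^2_d(\alpha)$.

For $\theta\in\Theta_k$ and a symmetric $p\times p$ matrix $Q$, define
\begin{align*}
\Sigma_k(\theta)&=\Lambda\Sigma_{ff}\Lambda^\top+\Diag(\sigma_1^2,\dots,\sigma_p^2),\\
W_k(\theta)&=2D_p^+\bigl(\Sigma_k(\theta)\otimes\Sigma_k(\theta)\bigr)D_p^{+\top},\\
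F_k(Q,\theta)&=\bigl\{\vech(Q-\Sigma_k(\theta))\bigr\}^\top W_k(\theta)^{-1}\vech(Q-\Sigma_k(\theta)).
\end{align*}
The same definitions apply to a candidate number of factors $k^*$, with a compact parameter space $\Theta_{k^*}$. At the true value we write
\[
\Sigma_0=\Sigma_k(\theta_0),\qquad W_0=W_k(\theta_0),\qquad
\Delta=\frac{\partial\vech\Sigma_k(\theta)}{\partial\theta^\top}\Big|_{\theta=\theta_0}.
\]
The assumptions are as follows.
\begin{itemize}
\item[\textbf{[A]}] The true drifts $b,\beta_1,\dots,\beta_p$ are globally Lipschitz, and
\[
\sup_n\sup_{t\le nh_n}\E\bigl[|f_t|^2+|e_t|^2\bigr]<\infty.
\]
\item[\textbf{[B]}] $\sigma_1,\dots,\sigma_p>0$ throughout each parameter space under consideration.
\item[\textbf{[C1]}] The only $\theta\in\Theta_k$ with $\Sigma_k(\theta)=\Sigma_0$ is $\theta_0$.
\item[\textbf{[C2]}] $\rank\Delta=q_k$.
\item[\textbf{[D]}] No $\theta\in\Theta_{k^*}$ satisfies $\Sigma_{k^*}(\theta)=\Sigma_0$.
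\end{itemize}
Since $\Sigma_{ff}\ge0$, [B] makes $\Sigma_k(\theta)$ positive definite. By Lemma \ref{lem:gauss} below, $W_k(\theta)$ is positive definite too. Consequently,
\begin{equation}\label{basic}
F_k\text{ is jointly continuous},\qquad F_k\ge0,\qquad F_k(Q,\theta)=0\iff Q=\Sigma_k(\theta),
\end{equation}
and likewise for $k^*$.

\begin{remark}\label{rem:assumptions}
These assumptions follow from those of \cite{KU}. Condition [A] is a part of their [A1] and [B1], which also ask for bounded moments of every order and for $C^4$ drifts. Condition [B] is their [B2], imposed on the whole parameter space as in their Remark 1 and Lemma 5. Conditions [C1] and [C2] are unchanged. Their [C4] says that $\Sigma_{k^*}(\bar\theta)\ne\Sigma_0$ at a minimiser $\bar\theta$ of $F_{k^*}(\Sigma_0,\cdot)$, which is equivalent to [D] by \eqref{basic}. We do not use their ergodicity conditions [A2] and [B3], the uniqueness condition [C3] on $\bar\theta$, or the convexity of $\Theta_k$.
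\end{remark}

\section{Main theorems}

\subsection{Ergodic case}

In \cite{KU}, the ergodic case means that $f$ and $e$ are ergodic, $h_n\to0$ and $nh_n\to\infty$. We require only that
\[
n\to\infty\qquad\text{and}\qquad h_n\to0,
\]
and every limit in this section is taken in that sense. By Remark \ref{rem:assumptions}, Theorems \ref{th1}--\ref{th4} contain the theorems with the same numbers in \cite{KU}.

The first result concerns the realised covariance
\[
Q_{XX}=\frac1{nh_n}\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})(X_{t_i}-X_{t_{i-1}})^\top.
\]

\begin{theorem}\label{th1}
Assume [A] and [B]. Then $Q_{XX}\pto\Sigma_0$. If also $nh_n^2\to0$, then
\[
\sqrt n\,\vech(Q_{XX}-\Sigma_0)\dto N_{\bar p}(0,W_0).
\]
\end{theorem}

Let $\hat\theta_{k,n}$ be any measurable choice of a minimiser of $F_k(Q_{XX},\cdot)$ over $\Theta_k$.

\begin{theorem}\label{th2}
Assume [A], [B] and [C1]. Then $\hat\theta_{k,n}\pto\theta_0$. If also [C2] holds and $nh_n^2\to0$, then
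\[
\sqrt n\,(\hat\theta_{k,n}-\theta_0)\dto N_{q_k}\bigl(0,(\Delta^\top W_0^{-1}\Delta)^{-1}\bigr).
\]
\end{theorem}

The hypothesis $H_0\colon k=k^*$ is tested against $H_1\colon k\ne k^*$ by means of
\[
T_{k^*,n}=nF_{k^*}(Q_{XX},\hat\theta_{k^*,n})=n\min_{\theta\in\Theta_{k^*}}F_{k^*}(Q_{XX},\theta).
\]

\begin{theorem}\label{th3}
Assume $H_0$, [A], [B], [C1] and [C2]. If $nh_n^2\to0$, then
\[
T_{k^*,n}\dto\chi^2_{\bar p-q_{k^*}}.
\]
\end{theorem}

\begin{theorem}\label{th4}
Assume $H_1$, [A], [B] and [D]. Then $\PP(T_{k^*,n}>c)\to1$ for every $c\in\R$. In particular, this holds for the critical value $c=\chi^2_{\bar p-q_{k^*}}(\alpha)$, where $0<\alpha<1$.
\end{theorem}

\subsection{Non-ergodic case}

Let $T$ be fixed and $h_n\to0$. Then $n=T/h_n\to\infty$ and $nh_n^2=Th_n\to0$, so all the sampling conditions above hold. Hence Theorems 5--8 of \cite{KU} are special cases of Theorems \ref{th1}--\ref{th4}, in that order.

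\section{Proofs}

The only limit theorems used are the law of large numbers and the central limit theorem for i.i.d.\ square-integrable vectors, together with Slutsky's lemma and the continuous mapping theorem. The first lemma is a well-known formula, proved here for completeness.

\begin{lemma}\label{lem:gauss}
Let $Z\sim N_p(0,\Sigma)$ with $\Sigma$ positive definite. Then $W=2D_p^+(\Sigma\otimes\Sigma)D_p^{+\top}$ is positive definite and is the covariance matrix of $\vech(ZZ^\top)$.
\end{lemma}

\begin{proof}
Given $v\in\R^{\bar p}$, let $V$ be the symmetric matrix with $\vech V=(D_p^\top D_p)^{-1}v$, so that $\vc V=D_p^{+\top}v$. Put $H=\Sigma^{1/2}V\Sigma^{1/2}$. For symmetric $M$ we have
\begin{equation}\label{dual}
v^\top\vech M=\tr(VM),\qquad v^\top Wv=2\tr(V\Sigma V\Sigma)=2\|H\|^2.
\end{equation}
The last quantity is positive if $v\ne0$. Moreover, $v^\top\vech(ZZ^\top)=Z^\top VZ$ has the law of $\sum_j\lambda_j\eta_j^2$, where the $\lambda_j$ are the eigenvalues of $H$ and the $\eta_j$ are independent $N(0,1)$ variables. Its variance is $2\sum_j\lambda_j^2=v^\top Wv$.
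\end{proof}

\begin{lemma}\label{lem:drift}
Assume [A], and let $h=h_n\le1$. There are i.i.d.\ $N_p(0,\Sigma_0)$ vectors $Z_1,\dots,Z_n$ such that $G_n=n^{-1}\sum_{i=1}^nZ_iZ_i^\top$ satisfies
\[
\E\|Q_{XX}-G_n\|\le C\bigl(h+\sqrt{h/n}\,\bigr),
\]
where $C$ does not depend on $n$.
\end{lemma}

\begin{proof}
The constant $C$ may change from line to line. Write \eqref{model}--\eqref{unique} as
\[
X_t=LY_t,\qquad \dd Y_t=\mu(Y_t)\,\dd t+\dd N_t,
\]
where $Y=(f^\top,e^\top)^\top$ and $L=(\Lambda,I_p)$. Here $\mu$ is Lipschitz, $N$ is a constant matrix times $(w^\top,\tilde w^\top)^\top$, and $LN_t\sim N_p(0,t\Sigma_0)$. By [A], $\|\mu(Y_t)\|_2\le C$ on $[0,T]$, and hence $\|Y_t-Y_s\|_2\le C\sqrt h$ for $|t-s|\le h$. Set
\[
Z_i=\frac{L(N_{t_i}-N_{t_{i-1}})}{\sqrt h},\qquad
a_i=L\mu(Y_{t_{i-1}}),\qquad
\bar a_i=\frac1h\int_{t_{i-1}}^{t_i}L\mu(Y_s)\,\dd s.
\]
The $Z_i$ are i.i.d.\ $N_p(0,\Sigma_0)$. Minkowski's inequality and the Lipschitz property give
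\[
\|a_i\|_2+\|\bar a_i\|_2\le C,\qquad \|\bar a_i-a_i\|_2\le C\sqrt h.
\]
Each $Z_i$ is centred and independent of $(a_1,\dots,a_i,Z_1,\dots,Z_{i-1})$, because this vector is determined by the Wiener processes up to time $t_{i-1}$. So the matrices $a_iZ_i^\top$ are orthogonal in $L^2$, with norms $\|a_i\|_2\|Z_i\|_2\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cross}
\E\Bigl\|\sum_{i=1}^n\bar a_iZ_i^\top\Bigr\|
\le\Bigl\|\sum_{i=1}^na_iZ_i^\top\Bigr\|_2+\sum_{i=1}^n\|\bar a_i-a_i\|_2\|Z_i\|_2
\le C\bigl(\sqrt n+n\sqrt h\bigr).
\end{equation}
Finally, $X_{t_i}-X_{t_{i-1}}=\sqrt h\,Z_i+h\bar a_i$, so that
\[
Q_{XX}-G_n=\frac{\sqrt h}{n}\sum_{i=1}^n\bigl(\bar a_iZ_i^\top+Z_i\bar a_i^\top\bigr)+\frac hn\sum_{i=1}^n\bar a_i\bar a_i^\top.
\]
By \eqref{cross}, the first term has expected norm at most $C(\sqrt{h/n}+h)$. The second has expected norm at most $Ch$.
\end{proof}

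\begin{proof}[Proof of Theorem \ref{th1}]
The law of $(Z_1,\dots,Z_n)$ does not depend on $h_n$. The classical limit theorems and Lemma \ref{lem:gauss} therefore give $G_n\pto\Sigma_0$ and $\sqrt n\,\vech(G_n-\Sigma_0)\dto N_{\bar p}(0,W_0)$. By Lemma \ref{lem:drift}, $\E\|Q_{XX}-G_n\|\to0$, and if $nh_n^2\to0$, then
\[
\sqrt n\,\E\|Q_{XX}-G_n\|\le C\bigl(\sqrt{nh_n^2}+\sqrt{h_n}\bigr)\to0.
\]
Both assertions follow from Slutsky's lemma.
\end{proof}

The next lemma involves no probability. Under [C2], put
\[
J=W_0^{-1/2}\Delta,\qquad \Pi=I_{\bar p}-JJ^+.
\]
Then $\Pi$ is the orthogonal projection onto the orthogonal complement of the range of $J$, and its rank is $\bar p-q_k$.

\begin{lemma}\label{lem:proj}
Assume [B] and [C1]. For symmetric $Q$, let $\theta_Q$ be any minimiser of $F_k(Q,\cdot)$ over $\Theta_k$, and put $x=W_0^{-1/2}\vech(Q-\Sigma_0)$. Then $\theta_Q\to\theta_0$ as $Q\to\Sigma_0$. If also [C2] holds, then
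\begin{equation}\label{expansions}
\theta_Q-\theta_0=J^+x+o(|x|),\qquad F_k(Q,\theta_Q)=|\Pi x|^2+o(|x|^2).
\end{equation}
\end{lemma}

\begin{proof}
We argue along an arbitrary sequence $Q\to\Sigma_0$ with arbitrary minimisers, so the conclusions are uniform in the choice of $\theta_Q$. We have $F_k(Q,\theta_Q)\le F_k(Q,\theta_0)\to0$. By \eqref{basic}, every cluster point $\theta$ of $\theta_Q$ satisfies $\Sigma_k(\theta)=\Sigma_0$. Compactness and [C1] give $\theta_Q\to\theta_0$.

Now assume [C2], and let $(Q,\theta)\to(\Sigma_0,\theta_0)$. Put $u=\theta-\theta_0$. Since $\Sigma_k$ is differentiable and $W_k^{-1/2}$ is continuous,
\[
W_k(\theta)^{-1/2}\vech(Q-\Sigma_k(\theta))
=W_k(\theta)^{-1/2}W_0^{1/2}\bigl(x-Ju+o(|u|)\bigr)
=x-Ju+o(|x|+|u|).
\]
Set $z=J(u-J^+x)$. Then $x-Ju=\Pi x-z$, and $\Pi x$ is orthogonal to $z$. Also $u=J^+(x+z)$, so $|u|=O(|x|+|z|)$. Taking squared norms, we obtain
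\begin{equation}\label{key}
F_k(Q,\theta)=|\Pi x|^2+|z|^2+o(|x|^2+|z|^2).
\end{equation}

We apply \eqref{key} at two points. The first is $\theta_0+J^+x$, which lies in $\Theta_k$ for small $x$ because $\theta_0$ is an interior point. There $z=0$, so the contrast equals $|\Pi x|^2+o(|x|^2)$. The second is $\theta_Q$, where the contrast is no larger. Its vector $z$ therefore satisfies
\[
|z|^2\le o(1)\,(|x|^2+|z|^2).
\]
Moving the last term to the left gives $z=o(|x|)$. Inserting this in $u=J^+(x+z)$ and in \eqref{key} proves \eqref{expansions}.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{th2} and \ref{th3}]
Since $Q_{XX}\pto\Sigma_0$, Lemma \ref{lem:proj} gives $\hat\theta_{k,n}\pto\theta_0$. Assume [C2] and $nh_n^2\to0$. By Theorem \ref{th1},
\[
\xi_n=\sqrt n\,W_0^{-1/2}\vech(Q_{XX}-\Sigma_0)\dto\xi\sim N_{\bar p}(0,I_{\bar p}).
\]
Evaluating \eqref{expansions} at $Q=Q_{XX}$ yields
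\[
\sqrt n\,(\hat\theta_{k,n}-\theta_0)=J^+\xi_n+o_p(1)|\xi_n|\dto J^+\xi,
\qquad
T_{k,n}=|\Pi\xi_n|^2+o_p(1)|\xi_n|^2\dto|\Pi\xi|^2.
\]
The vector $J^+\xi$ is centred Gaussian with covariance $(J^\top J)^{-1}=(\Delta^\top W_0^{-1}\Delta)^{-1}$. In an orthonormal basis of the range of $\Pi$, the variable $|\Pi\xi|^2$ is the sum of the squares of $\bar p-q_k$ independent $N(0,1)$ variables. Since $k=k^*$ under $H_0$, both theorems follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
By \eqref{basic} and the compactness of $\Theta_{k^*}$, the function $m(Q)=\min_{\theta\in\Theta_{k^*}}F_{k^*}(Q,\theta)$ is continuous, and [D] gives $m(\Sigma_0)>0$. By Theorem \ref{th1},
\[
T_{k^*,n}/n=m(Q_{XX})\pto m(\Sigma_0)>0,
\]
whereas $c/n\to0$. Hence $\PP(T_{k^*,n}>c)\to1$.
\end{proof}

\begin{remark}
The same proof covers the quasi-likelihood procedures in Remarks 3 and 4 of \cite{KU}, whose equivalence to the ones above is based there on Shapiro \cite{Shapiro}. Let $Q$ be positive definite, as $Q_{XX}$ is with probability tending to one. Write $\Sigma=\Sigma_k(\theta)$, and let $\rho_1,\dots,\rho_p>-1$ be the eigenvalues of $R=\Sigma^{-1/2}Q\Sigma^{-1/2}-I_p$. The quasi-likelihood contrast is
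\[
M_k(Q,\theta)=\log\det\Sigma-\log\det Q+\tr(\Sigma^{-1}Q)-p=\sum_{j=1}^p\{\rho_j-\log(1+\rho_j)\}.
\]
In \eqref{dual}, $H$ ranges over all symmetric matrices as $v$ ranges over $\R^{\bar p}$. Therefore
\[
F_k(Q,\theta)=\max_v\bigl\{2v^\top\vech(Q-\Sigma)-v^\top W_k(\theta)v\bigr\}
=\max_H\bigl\{2\tr(HR)-2\|H\|^2\bigr\}=\frac12\sum_{j=1}^p\rho_j^2.
\]
Thus $M_k=(1+o(1))F_k$ as $(Q,\theta)\to(\Sigma_0,\theta_0)$, and $M_k$ satisfies \eqref{basic} and \eqref{key}. No other property of $F_k$ was used. Hence \eqref{expansions} and Theorems \ref{th2}--\ref{th4} hold for $M_k$ as well. Under the assumptions of Theorem \ref{th3}, the two estimators differ by $o_p(n^{-1/2})$ and the two test statistics by $o_p(1)$.
\end{remark}

\end{document}
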